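# Private Bagging Under Class Imbalance: The Cost of Splitting the Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging is a standard remedy for class imbalance, and it can be made differentially private by training $m$ private base learners and composing their guarantees. Rosenblatt et al. found that this works poorly and suggested that each learner receives too little of the budget. We prove that no choice of base learner removes this loss, and we determine how much better aggregation can recover.

Our task has $d$ binary features, one of which has 99% balanced accuracy on its own. A single $\epsilon$-private learner solves it with $O(\log d/\epsilon)$ minority examples. Suppose that $d$ is large, and that a budget $\epsilon\le1$, $\delta\le 1/(n_1^2d)$ is split by advanced composition, where $n_1$ is the number of minority examples. Then the best ensemble of $m$ independently trained members needs
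$$n_1=\Theta\Big(\frac{\log d}{\epsilon}\sqrt{\log(1/\delta)\,\min\{m,\log d\}}\Big).$$
In particular, up to $\log d$ members do no better than one member with the same share of the budget, apart from constants. For majority vote with odd $m\le e^{\sqrt d}$, the answer is $\epsilon^{-1}\sqrt{\log(1/\delta)\min\{m,d\}}$ up to a factor $O(\log d)$. The lower bounds hold at every imbalance ratio, even when the majority class is public. The upper bounds use a public random seed.

## 1 Introduction

In *imbalanced learning*, one class is much rarer than the other, as in fraud detection or the diagnosis of rare diseases. Ensembles such as bagging [2] are among the most common tools for these problems. The rare records are often sensitive as well, which calls for differential privacy (DP) [3].

Rosenblatt, Lut, Turok, Avella-Medina and Cummings [1] studied how the usual imbalanced learning methods fare under DP. They showed that the known intrinsic guarantee for bagging non-private learners [5] has unusable parameters. They then considered *private bagging*, in which every base learner is private and the guarantees are combined by advanced composition. In their experiments it lost to a single private logistic regression. Their proposed explanation was that the budget is "spread too thinly."

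This explanation is not self-evident. Advanced composition gives each of $m$ members about a $1/\sqrt m$ share of the budget, and averaging $m$ independent errors gains a factor $\sqrt m$. For the Gaussian mechanism these two effects cancel exactly. One might therefore hope that better base learners, or a better way of combining them, would close the gap. We show that in general they cannot.

### 1.1 Our Contributions

We study decision stumps on $d$ binary features, for large $d$. Each member is $(\epsilon_0,\delta_0)$-DP, with $\epsilon_0\le1$ and $m\delta_0\le1/(n_1^2d)$.

In Section 3 we allow arbitrary members and an arbitrary aggregator. Theorem 7 shows that reaching balanced accuracy above 55% requires
$$n_1=\Omega\left(\frac{\log d}{\epsilon_0}\min\Big\{1,\sqrt{\frac{\log d}{m}},\frac1{m\epsilon_0}\Big\}\right).$$
Theorem 9 matches the first two terms, for every finite hypothesis class. The third term plays no role if $m\epsilon_0\le1$ or $m\epsilon_0^2\le1/\ln d$. This covers both basic and advanced composition with a total budget $\epsilon\le1$, $\delta\le1/(n_1^2d)$. We do not know whether the third term can be removed in general.

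In Section 4 we turn to majority vote, the aggregator used in [1]. Here the threshold at which extra members begin to help moves from $\log d$ to about $d$, up to logarithmic factors. Table 1 summarizes the results.

| Method | Lower bound on $n_1$ | Upper bound on $n_1$ |
|---|---|---|
| One learner with the whole budget | $\epsilon^{-1}\log d$ | $\epsilon^{-1}\log d$ |
| $m$ members, best aggregator | $\tau\log d\,\sqrt{\min\{m,\log d\}}$ | $\tau\log d\,\sqrt{\min\{m,\log d\}}$ |
| $m$ members, majority vote | $\tau\sqrt{\min\{m,d\}}$ | $\tau\log d\,\sqrt{\min\{m,d\}}$ |

*Table 1: Minority examples needed, up to constants, with $\tau=\epsilon^{-1}\sqrt{\log(1/\delta)}$. Ensembles use advanced composition, under the assumptions of Corollary 12.*

### 1.2 Related Work

**Private ensembles.** Liu, Jia and Gong [5] analyze the privacy given by subsampling alone. Jordon, Yoon and van der Schaar [6] use bagging together with public data. Jiang, Zhang and Joshi [7] optimize the privacy of one majority vote among private classifiers. To our knowledge, no earlier sample complexity lower bound separates all ensembles of private members from a single private learner.

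**Private selection.** The exponential mechanism [8] selects among $d$ candidates with $O(\log d/\epsilon)$ records. The closest lower bound is that of Steinke and Ullman [9], who showed that order $\log d$ records are necessary at constant $\epsilon$ and $\delta\le1/(nd)$. Like them, we draw the feature means from a product prior. Their bound applies to every private algorithm, as do recent results on private PAC learning [10, 11]. Such bounds cannot exceed the cost of the exponential mechanism, whereas ours do. Stronger bounds are known in the local model [12], but our members each see the entire dataset.

Steinke [13] asked whether *adaptive* Gaussian measurements suffice for selection, and obtained error $O(\log^{3/2}d)$. Leeman and Manurangsi [14] improved this to $\log d\,(\log\log d)^{O(1)}$. Proposition 6 shows that at small budgets the exponent $3/2$ cannot be improved without adaptivity.

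**Techniques.** The Poincaré inequality for exponential measures and its concentration consequences are classical [15]. Functional inequalities for a prior have been used to bound information in [16], and Bessel-type bounds on Fisher information appear in local privacy [17]. The $O(n\epsilon^2)$ information bound for independent records is also known [18]. Our upper bounds use exponential shifts to isolate a winner, as in [19], and the margin of victory as a stable statistic, as in [20]. Theorem 10 ends with the standard information argument for the index problem [21]. Learning with one public class was introduced in [22].

## 2 Preliminaries

**Imbalanced Learning.** Features lie in $\{0,1\}^d$. The dataset $D$ has $n_0$ independent majority examples from $P_0$ and $n_1\le n_0$ independent minority examples from $P_1$. The imbalance ratio is $r=n_0/n_1$. The balanced accuracy of a classifier $g$ is
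$$\mathrm{BA}(g)=\tfrac12\big(P_1(g=1)+P_0(g=0)\big).$$
A *stump* is a classifier $x\mapsto x_i$.

**Definition 1.** A pair $(P_0,P_1)$ is *easy* if some stump has balanced accuracy at least $0.99$. An algorithm *fails* if its expected balanced accuracy is at most $0.55$ on some easy pair.

**Differential Privacy.** Two datasets are neighbors if one record is replaced.

**Definition 2** ([3])**.** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

Basic composition charges $(m\epsilon_0,m\delta_0)$ for $m$ algorithms that are each $(\epsilon_0,\delta_0)$-DP. Advanced composition [4], the rule used in [1], charges
$$\epsilon=\sqrt{2m\ln(1/\delta')}\,\epsilon_0+m\epsilon_0(e^{\epsilon_0}-1),\qquad \delta=m\delta_0+\delta',\tag{1}$$
for any $\delta'\in(0,1)$.

**Definition 3** (Private ensemble)**.** An *$(m,\epsilon_0,\delta_0)$-ensemble* consists of a public random seed, members $M_1,\dots,M_m$, and an aggregator. For each value of the seed, every member is $(\epsilon_0,\delta_0)$-DP. The members run on $D$ with independent coins and may have any output space. The aggregator maps the seed and their outputs to any classifier.

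In a *majority-vote ensemble*, $m$ is odd, the members are copies of one algorithm that outputs a classifier, and the aggregator takes their pointwise majority.

Drawing a bag counts as part of a member, so $\epsilon_0$ includes any amplification by subsampling. Our lower bounds use privacy only for replacing one minority example by another. They also let the members and the aggregator know $P_0$, and let the aggregator see the majority sample.

Information is measured in nats. Throughout, $d_0$ is a sufficiently large absolute constant, and $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters.

## 3 Private Bagging with an Arbitrary Aggregator

### 3.1 A Hard Population

If one feature were far better than all the others, members could cooperate by each reporting a noisy piece of its index. We prevent this by giving every good feature many slightly worse competitors.

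Let $\lambda=\frac12\ln d$. Draw $\theta_1,\dots,\theta_d$ independently from the density proportional to $e^{-\lambda t}$ on $[0,\pi/2]$. The minority distribution $P_\theta$ has independent features with means $p_i=\sin^2\theta_i$. The majority distribution is the average $P_0=\mathbb E_\theta P_\theta$, which does not depend on $\theta$.

Under $P_0$, each feature has mean at most $\mathbb E\theta_i^2\le2/\lambda^2\le0.01$. Each $\theta_i$ exceeds $\pi/2-0.1$ with probability at least $e^{-\lambda\pi/2}(e^{0.1\lambda}-1)\ge d^{-\pi/4}$, and in that case $p_i\ge0.99$. Since $\pi/4<1$, the pair $(P_0,P_\theta)$ is easy with probability $1-o(1)$.

Write $n=n_1$, and let $X=(X_1,\dots,X_n)$ be the minority sample. The next two lemmas are proved in Appendix A.1. The first says that a statistic can depend on $\theta$ only weakly unless it depends strongly on single records. The second says that accuracy requires information.

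**Lemma 4.** *For every real function $\phi$ of $X$,*
$$\operatorname{Var}\big(\mathbb E[\phi\mid\theta]\big)\le\frac{16n}{\lambda^2}\sum_{t=1}^n\mathbb E\big(\mathbb E[\phi\mid\theta,X_t]-\mathbb E[\phi\mid\theta]\big)^2 .$$

**Lemma 5.** *For every random classifier $G$, the balanced accuracy on $(P_0,P_\theta)$ satisfies*
$$\mathbb E\,\mathrm{BA}(G)\le\frac12+\frac{I(\theta;G)+1}{\lambda}.$$

The seed and the majority sample are independent of $(\theta,X)$, so we may fix them. To prove that an algorithm fails, it is then enough to show $\mathbb E\,\mathrm{BA}\le0.54+o(1)$ on average over $\theta$.

### 3.2 Warm-up: A Single Gaussian Measurement

We begin with an ensemble whose members add Gaussian noise. Together they release one noisy vector. The same model covers synthetic data fitted to a single round of Gaussian measurements.

**Proposition 6.** *Let $d\ge d_0$. Let $F$ be any vector-valued statistic that moves by at most $\sqrt\rho$ in $\ell_2$ when a minority example is replaced. Every algorithm that sees the minority sample only through $Y=F(D)+\mathcal N(0,I)$ fails if*
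$$n_1\le10^{-2}\min\Big\{\frac{(\ln d)^{3/2}}{\sqrt\rho},\ \frac{\ln d}{\rho}\Big\}.$$

*Proof.* By the Efron–Stein inequality, the total variance of $F$ given $\theta$ is at most $n\rho/2$. By Lemma 4, applied to each coordinate, the total variance of $\mathbb E[F\mid\theta]$ is at most $8n^2\rho/\lambda^2$. Hence
$$I(\theta;Y)\le\tfrac12\mathbb E\|F-\mathbb EF\|^2\le\frac{n\rho}4+\frac{4n^2\rho}{\lambda^2}\le0.01\lambda.$$
Now apply Lemma 5. ∎

The exponent $3/2$ comes from comparing $n^2\rho/\lambda^2$ with $\lambda$.

### 3.3 A Lower Bound for All Private Ensembles

**Theorem 7.** *Let $d\ge d_0$, $0<\epsilon_0\le1$ and $m\delta_0\le1/(n_1^2d)$. For every $n_0$, every $(m,\epsilon_0,\delta_0)$-ensemble fails if*
$$n_1\le10^{-3}\,\frac{\ln d}{\epsilon_0}\min\Big\{1,\sqrt{\frac{\ln d}{m}},\frac1{m\epsilon_0}\Big\}.$$

The full proof is in Appendix A.2. Since the members are independent given the data, the ensemble carries at most the sum of their information. The main step is the following bound for one member.

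**Lemma 8.** *Let $M$ be $(\epsilon_1,\delta_1)$-DP as a function of $X$, and suppose that the likelihood ratio between any two of its output laws is at most $\Lambda$. Put $\eta=e^{\epsilon_1}-1$. If $\lambda\ge15$ and $n\eta\le\lambda/8$, then*
$$I(X;M(X))\le\frac{64n^2\eta^2}{\lambda^2}+2n\eta^2+5n^2\Lambda^2\delta_1 .$$

Lemma 8 exhibits a threshold. Once $n\epsilon_0$ is a large multiple of $\lambda$, the exponential mechanism finds a good feature and so conveys $\Omega(\lambda)$ nats. When $n\epsilon_0$ is a small multiple of $\lambda$, the leading term of the bound is below one nat. A member below the threshold therefore does not deliver a proportional share of the answer.

### 3.4 A Matching Ensemble

Let $H$ be a class of $K\ge2$ classifiers. We treat the weight $1/r$ as a public constant and use the class-weighted score
$$s_h=\#\{\text{minority examples with }h=1\}+\tfrac1r\,\#\{\text{majority examples with }h=0\}.$$
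Replacing any record changes each $s_h$ by at most $1$. Algorithm 1 uses the seed to create a gap between the best hypothesis and the rest. Every member then reports weak evidence for the same winner.

> **Algorithm 1: Private bagging with a shared tie-break**
>
> **Input:** dataset $D$, class $H$, number of members $m$, budget $\epsilon_0$, scale $b$.
>
> **Seed:** independent exponential variables $\xi_h$ with mean $b$, for $h\in H$.
>
> **Member $j$:**
> 1. Let $h^*$ maximize $s_h+\xi_h$, and let $\Gamma$ be its lead over the runner-up.
> 2. Set $u=\min\{\epsilon_0\Gamma/4,\ 1/2\}$.
> 3. Release $Z_j\in\{\pm1\}^H$ with independent coordinates, of mean $u$ at $h^*$ and mean $0$ elsewhere.
>
> **Aggregator:** return the $h$ that maximizes $\sum_jZ_{j,h}$.

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for all $m\ge1$, $0<\epsilon_0\le1$ and $0<\alpha<1/2$. If*
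$$n_0\ge n_1\ge C\,\frac{\ln K}{\alpha^2}\left(1+\frac1{\epsilon_0}\min\Big\{1,\sqrt{\frac{\ln(K/\alpha)}{m}}\Big\}\right),$$
*then some $(m,\epsilon_0,0)$-ensemble has expected balanced accuracy at least $\max_{h\in H}\mathrm{BA}(h)-\alpha$ on every pair $(P_0,P_1)$.*

The proof is in Appendix A.3. It uses Algorithm 1 for large $m$ and one run of the exponential mechanism for small $m$.

## 4 Private Bagging with Majority Vote

The aggregator in Algorithm 1 inspects the trained models. A majority vote sees only their predictions at the test point, and this makes it much weaker.

**Theorem 10.** *Let $d\ge d_0$, $m\le e^{\sqrt d}$, $\epsilon_0>0$ and $m\delta_0\le1/(n_1^2d)$. For every $n_0$, every majority-vote $(m,\epsilon_0,\delta_0)$-ensemble fails if*
$$n_1\le\frac1{\epsilon_0}\ln\Big(1+10^{-5}\sqrt{d/m}\Big).$$

The idea is that all output laws of a weak member are close to one reference law. The vote at $x$ can therefore be estimated from a short sketch of $x$ that does not depend on the minority data. A short sketch loses most of the $d$ features.

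The bound is nearly attained, and by linear base classifiers.

**Proposition 11.** *There is an absolute constant $C$ such that the following holds for $d\ge2$, odd $m$ and $0<\epsilon_0\le1$. If*
$$n_0\ge n_1\ge C\ln d\,\Big(1+\epsilon_0^{-1}\min\big\{1,\sqrt{d/m}\big\}\Big),$$
*then some majority-vote $(m,\epsilon_0,0)$-ensemble of linear classifiers has expected balanced accuracy at least $0.95$ on every easy pair.*

Both proofs are in Appendix B.

## 5 The Cost at a Fixed Overall Budget

We now express these bounds in terms of the total budget. For each case below, "needs" means that every such ensemble fails when $n_1$ is below the stated order. "Suffice" means that some such ensemble reaches expected balanced accuracy $0.95$ on every easy pair.

**Corollary 12.** *Let $d\ge d_0$, $\epsilon\le1$ and $0<\delta\le1/(n_1^2d)$. Put $\tau=\epsilon^{-1}\sqrt{\ln(1/\delta)}$. Consider ensembles of $m$ members that are certified to be $(\epsilon,\delta)$-DP by composition.*

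1. *Under advanced composition, an ensemble needs $\Omega(\tau\ln d\sqrt{\min\{m,\ln d\}})$ minority examples, and this many suffice.*
2. *Under advanced composition, a majority-vote ensemble with $m\le e^{\sqrt d}$ needs $\Omega(\tau\sqrt{\min\{m,d\}})$, and $O(\ln d)$ times this many suffice.*
3. *Under basic composition, an ensemble needs $\Omega(\epsilon^{-1}\ln d\,\min\{m,\sqrt{m\ln d}\})$, and this many suffice.*

*Proof.* Equation (1) forces $\epsilon_0\le\epsilon/\sqrt{2m\ln(1/\delta)}$ and $m\delta_0\le\delta$. Hence $m\epsilon_0^2\le1/\ln d$, and the third term in Theorem 7 is at least the second. Theorems 7 and 10 give the lower bounds in parts 1 and 2. Conversely, $\epsilon_0=\epsilon/\sqrt{8m\ln(1/\delta)}$ and $\delta_0=0$ meet the budget, so Theorem 9 and Proposition 11 give the upper bounds.

Under basic composition $m\epsilon_0\le1$, so the third term is at least the first. Apply Theorems 7 and 9 with $\epsilon_0=\epsilon/m$. ∎

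The first row of Table 1 is part 3 with $m=1$. The choice $\delta=1/(n_0+n_1)^2$ made in [1] meets our condition on $\delta$ whenever $d\le(1+r)^2$.

## 6 Conclusion

Splitting a privacy budget among independently trained learners has a cost that neither better base learners nor more majority data can remove. In the regime of Corollary 12, the best aggregator raises the dependence on the dimension from $\log d$ to $\log^{3/2}d$ for large ensembles, and majority vote raises it to about $\sqrt d$. This supports the explanation offered in [1]. Our bounds are asymptotic and their constants are poor, so they make no numerical prediction for the benchmarks used there.

Two gaps remain. One is the third term of Theorem 7, which matters when $m\epsilon_0>1$ and $m\epsilon_0^2>1/\ln d$. The other is whether our upper bounds can be achieved without a shared seed.

## References

[1] L. Rosenblatt, Y. Lut, E. Turok, M. Avella-Medina, R. Cummings. Differential privacy under class imbalance: Methods and empirical insights. arXiv:2411.05733, 2024.

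[2] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[3] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[4] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[5] H. Liu, J. Jia, N. Z. Gong. On the intrinsic differential privacy of bagging. arXiv:2008.09845, 2020.

[6] J. Jordon, J. Yoon, M. van der Schaar. Differentially private bagging. NeurIPS, 2019.

[7] S. Jiang, Q. Zhang, G. Joshi. Optimized tradeoffs for private prediction with majority ensembling. *TMLR*, 2024.

[8] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[9] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[10] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

[11] H. Yu, B. Deng, X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.

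[12] J. Ullman. Tight lower bounds for locally differentially private selection. Preprint, 2018.

[13] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[14] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[17] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

[18] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[19] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

[20] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.

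[21] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[22] R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. arXiv:2008.00331, 2020.

## A Arbitrary Aggregators: Analysis

### A.1 The Hard Population

We first record the Poincaré inequality for the prior. For smooth $f$ on $[0,\pi/2]^d$,
$$\operatorname{Var}f(\theta)\le\frac4{\lambda^2}\,\mathbb E\|\nabla f(\theta)\|^2.\tag{2}$$
In one dimension, put $w=f-f(0)$. Integration by parts gives
$$\lambda\int_0^{\pi/2}w^2e^{-\lambda t}\,dt=-w(\pi/2)^2e^{-\lambda\pi/2}+2\int_0^{\pi/2}ww'e^{-\lambda t}\,dt .$$
Dropping the boundary term and using Cauchy–Schwarz gives $\mathbb Ew^2\le(4/\lambda^2)\mathbb E(w')^2$. The Efron–Stein inequality extends this to $d$ independent coordinates.

**Proof of Lemma 4.** Fix $\theta$ in the interior of the cube. The functions $\chi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal under $P_\theta$. Since $dp_i/d\theta_i=2\sqrt{p_i(1-p_i)}$, we have $\partial_i\ln P_\theta(x)=2\chi_i(x)$.

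Put $\phi_t=\mathbb E[\phi\mid\theta,X_t]-\mathbb E[\phi\mid\theta]$. Then
$$\partial_i\,\mathbb E[\phi\mid\theta]=2\sum_t\mathbb E[\phi_t\,\chi_i(X_t)\mid\theta].$$
Cauchy–Schwarz over $t$ and Bessel's inequality over $i$ give
$$\big\|\nabla\mathbb E[\phi\mid\theta]\big\|^2\le4n\sum_t\mathbb E[\phi_t^2\mid\theta].\tag{3}$$
Combining (3) with (2) proves the lemma. ∎

**Proof of Lemma 5.** For a fixed classifier $g$, let $a_g(\theta)=P_\theta(g=1)-P_0(g=1)$, so that $\mathrm{BA}(g)=\frac12+\frac12a_g$. The choice of $P_0$ gives $\mathbb Ea_g=0$. Inequality (3) with one record gives $\|\nabla a_g\|\le1$.

Let $Z(z)=\mathbb Ee^{za_g}$. Applying (2) to $e^{za_g/2}$ gives
$$Z(z)-Z(z/2)^2\le\frac{z^2}{\lambda^2}Z(z).$$
For $0\le z\le\lambda/2$, it follows that $\ln Z(z)\le2\ln Z(z/2)+\frac43z^2/\lambda^2$. We iterate this inequality and use $2^k\ln Z(z/2^k)\to z\,\mathbb Ea_g=0$. The result is $\ln Z(\lambda/2)\le2/3$, for every $g$.

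The Donsker–Varadhan inequality, applied to the joint law of $(\theta,G)$ and the product of its marginals, now gives $\frac\lambda2\mathbb E\,a_G(\theta)\le I(\theta;G)+1$. ∎

### A.2 Proof of Theorem 7

**Proof of Lemma 8.** Let $Y=M(X)$ have marginal law $Q$. Every mixture of output laws of $M$ has a density in $[1/\Lambda,\Lambda]$ with respect to $Q$.

Suppose two such densities $v,v'$ satisfy the $(\epsilon_1,\delta_1)$-DP inequality in both directions. Put
$$R=(v-e^{\epsilon_1}v')_++(v'-e^{\epsilon_1}v)_+ .$$
Then $|v-v'|\le\eta v'+R$, $0\le R\le\Lambda$, and $\int R\,dQ\le2\delta_1$. Hence $(v-v')^2\le2\eta^2v'^2+2\Lambda R$, which gives
$$\int(v-v')^2dQ\le2\eta^2\int v'^2dQ+4\Lambda\delta_1,\tag{4}$$
$$\mathrm{KL}(v\,\|\,v')\le\int\frac{(v-v')^2}{v'}\,dQ\le2\eta^2+4\Lambda^2\delta_1.\tag{5}$$
The records are independent given $\theta$, and the DP inequality is preserved by mixing. So (4) applies to the laws of $Y$ given $(\theta,X_t)$ and given $\theta$. Likewise, (5) applies to the laws of $Y$ given $(\theta,X_{\le t})$ and given $(\theta,X_{<t})$.

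*Information about $\theta$.* Let $v_\theta$ be the density of $Y$ given $\theta$, and let $V=\mathbb E\int v_\theta^2\,dQ$, which is finite. For each output $y$, apply Lemma 4 to the density of $M(X)$ at $y$. Integrating over $y$ and using (4) gives
$$V-1\le\frac{16n^2}{\lambda^2}\big(2\eta^2V+4\Lambda\delta_1\big).$$
The hypothesis $n\eta\le\lambda/8$ makes the coefficient of $V$ on the right at most $1/2$. Rearranging, and using $\lambda\ge15$,
$$I(\theta;Y)\le V-1\le\frac{64n^2\eta^2}{\lambda^2}+n^2\Lambda\delta_1 .$$

*Information about the records.* By the chain rule and (5), $I(X;Y\mid\theta)\le n(2\eta^2+4\Lambda^2\delta_1)$.

Since $I(X;Y)=I(\theta;Y)+I(X;Y\mid\theta)$, the lemma follows. ∎

To apply Lemma 8 to an arbitrary member, we clip its likelihood ratios.

**Lemma 13.** *Let $M$ be $(\epsilon_0,\delta_0)$-DP on samples $X$ of size $n$, with output densities $f_X$ under a common dominating measure. Put $B=e^{n\epsilon_0}$ and $\zeta=nB\delta_0$, and assume $\zeta\le1/4$. Let $q=f_{X^0}$ for a fixed sample $X^0$, and let $\bar f_X$ be $f_X$ clipped pointwise to $[q/B,Bq]$. Then:*

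1. *$\|\bar f_X-f_X\|_1\le2\zeta$ for every $X$.*
2. *The mechanism $\tilde M$ with densities $\bar f_X/\int\bar f_X$ is within total variation distance $2\zeta$ of $M$ on every input. It is $(\epsilon_0+3\zeta,\,2\delta_0)$-DP, and all its likelihood ratios are at most $2B^2$.*

*Proof.* Group privacy gives $\int(f_X-Bq)_+\le\zeta$ and $\int(q/B-f_X)_+\le\zeta$. This proves part 1 and shows that $\int\bar f_X\in[1-\zeta,1+\zeta]$. The bounds on total variation and on likelihood ratios follow.

Wherever $\bar f_X>\bar f_{X'}$, we have $\bar f_X\le f_X$ and $\bar f_{X'}\ge f_{X'}$. So for neighbors $X,X'$,
$$\int(\bar f_X-e^{\epsilon_0}\bar f_{X'})_+\le\int(f_X-e^{\epsilon_0}f_{X'})_+\le\delta_0 .$$
Normalizing multiplies the factor $e^{\epsilon_0}$ by at most $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$, and multiplies $\delta_0$ by at most $2$. ∎

**Proof of Theorem 7.** Fix the seed and the majority sample, and write $c=10^{-3}$. The hypotheses give $B\le d^c$ and $\zeta\le d^{c-1}/(mn)$.

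Replace each member $M_j$ by $\tilde M_j$ from Lemma 13. This changes the expected balanced accuracy by at most $2m\zeta=o(1)$.

The new members have $\epsilon_1=\epsilon_0+3\zeta\le5/4$, $\delta_1=2\delta_0$ and $\Lambda=2B^2$. Since $e^z-1\le2z$ on $[0,5/4]$, we have $\eta\le2\epsilon_0+6\zeta$. Therefore
$$n\eta\le4c\lambda+o(1)\le\lambda/8,\qquad \eta^2\le8\epsilon_0^2+72\zeta^2,$$
and Lemma 8 applies.

Let $Y_1,\dots,Y_m$ be the outputs and $G$ the final classifier. The outputs are independent given $X$, so
$$I(\theta;G)\le I(X;Y_1,\dots,Y_m)\le\sum_jI(X;Y_j).$$
By Lemma 8, this is at most
$$\frac{512\,mn^2\epsilon_0^2}{\lambda^2}+16\,mn\epsilon_0^2+216\,mn^2\zeta^2+40\,mn^2B^4\delta_0 .$$
The last two terms are $o(1)$. The bound on $n$ gives $mn^2\epsilon_0^2\le c^2(2\lambda)^3$ and $mn\epsilon_0^2\le2c\lambda$. Hence
$$I(\theta;G)\le(4096c^2+32c)\lambda+o(1)\le0.04\lambda .$$

Lemma 5 now gives $\mathbb E\,\mathrm{BA}\le0.54+o(1)$. This bound survives averaging over the seed and the majority sample. As $(P_0,P_\theta)$ is easy with probability $1-o(1)$, some easy pair has expected balanced accuracy at most $0.55$. ∎

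### A.3 Proof of Theorem 9

**Privacy of Algorithm 1.** Fix the seed. A member releases $z$ with probability $2^{-K}(1+uz_{h^*})$.

Consider two neighboring datasets with leads $\Gamma$ and $\Gamma'$. If the winners agree, then $|\Gamma-\Gamma'|\le2$. If they differ, then $\Gamma+\Gamma'\le2$. In both cases $uz_{h^*}$ changes by at most $\epsilon_0/2$. Since $1+uz_{h^*}\ge1/2$, the likelihood ratio is at most $1+\epsilon_0$. Each member is therefore $(\epsilon_0,0)$-DP.

**Generalization.** The empirical balanced accuracy of $h$ is $s_h/(2n_1)$. Since $n_0\ge n_1$, Hoeffding's maximal inequality gives
$$\mathbb E\max_h\Big|\frac{s_h}{2n_1}-\mathrm{BA}(h)\Big|\le\sqrt{\frac{\ln(2K)}{2n_1}}.\tag{6}$$

**Lemma 14.** *Let $0<\ell\le m/4$, and run Algorithm 1 with $b=16\sqrt{\ell/m}/(\alpha\epsilon_0)$. Then $mu^2\ge\ell$ with probability at least $1-\alpha/4$. Moreover, there is an absolute constant $C'$ such that*
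$$\mathbb E\,\mathrm{BA}(h^*)\ge\max_h\mathrm{BA}(h)-\frac\alpha2\quad\text{whenever}\quad n_1\ge C'\,\frac{\ln K}{\alpha^2}\Big(1+\frac{\sqrt{\ell/m}}{\epsilon_0}\Big).$$

*Proof.* For all real $a$ and $t\ge0$, we have $\Pr[\xi_h\ge a+t]\ge e^{-t/b}\Pr[\xi_h\ge a]$. Conditioning on the data and the other shifts shows that
$$\Pr[h\text{ wins by at least }t]\ge e^{-t/b}\Pr[h\text{ wins}].$$
Summing over $h$ gives $\Pr[\Gamma\ge t]\ge1-t/b$. Taking $t=4\sqrt{\ell/m}/\epsilon_0$ proves the first claim.

For the second, $s_{h^*}\ge\max_hs_h-\max_h\xi_h$, and $\mathbb E\max_h\xi_h\le b(1+\ln K)$. Divide by $2n_1$ and apply (6). ∎

**Proof of Theorem 9.** Put $\ell=8\ln(4K/\alpha)$.

Suppose first that $m<4\ell$. Then the minimum in the theorem is at least $1/8$. Let one member run the exponential mechanism on the scores $s_h$, and return its output. Its expected score is within $2(1+\ln K)/\epsilon_0$ of the maximum [8], so (6) completes this case.

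Otherwise use Algorithm 1 as in Lemma 14, and condition on the data and the seed. For $h\ne h^*$, the differences $Z_{j,h^*}-Z_{j,h}$ are independent over $j$, lie in $[-2,2]$ and have mean $u$. By Hoeffding's inequality and a union bound, the aggregator misses $h^*$ with probability at most $Ke^{-mu^2/8}$. This is at most $\alpha/4$ when $mu^2\ge\ell$. The total expected loss is at most $\alpha/4+\alpha/4+\alpha/2=\alpha$. ∎

## B Majority Vote: Analysis

### B.1 Proof of Theorem 10

Here let $P_0$ have independent features of mean $0.02$, and let $P^{(i)}$ be $P_0$ conditioned on $x_i=1$. Every pair $(P_0,P^{(i)})$ is easy.

**Lemma 15.** *Let $W$ be a function on $\{0,1\}^d$ with at most $e^{\kappa}$ values. For any $[0,1]$-valued functions $\psi_1,\dots,\psi_d$,*
$$\frac1d\sum_i\Big(\mathbb E_{P^{(i)}}\psi_i(W(x))-\mathbb E_{P_0}\psi_i(W(x))\Big)\le5\sqrt{\kappa/d}.$$

*Proof.* Let $\Delta_i$ be the total variation distance between the laws of $W(x)$ under $P^{(i)}$ and under $P_0$. For $x\sim P_0$, independence of the features and Pinsker's inequality give
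$$\kappa\ge\sum_iI(x_i;W(x))\ge\sum_i0.02\cdot2\Delta_i^2 .$$
The $i$th term in the lemma is at most $\Delta_i$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 10.** Draw $i$ uniformly, and draw the minority sample $X$ from $P^{(i)}$. Fix the seed and the majority sample, which are independent of $(i,X)$.

Use the notation of Lemma 13 for the common member, whose outputs $y$ are classifiers. The hypotheses give $B-1\le10^{-5}\sqrt{d/m}$ and $\sqrt m\,\zeta=o(1)$.

*The vote as a Lipschitz function.* A member votes $1$ at $x$ with probability $v(X,x)=\sum_yf_X(y)\,y(x)$. So the ensemble predicts $1$ with probability $\beta(v(X,x))$, where $\beta(v)=\Pr[\mathrm{Bin}(m,v)>m/2]$. Writing $m=2k+1$,
$$0\le\beta'(v)=m\binom{2k}{k}v^k(1-v)^k\le m\binom{2k}k4^{-k}\le\sqrt m .$$
Extend $\beta$ by constants outside $[0,1]$.

*The sketch.* On the support of $q$, put $w_X=\bar f_X/q-1$, so that $|w_X|\le B-1$. Let $v_0(x)=\sum_yq(y)\,y(x)$. By Lemma 13,
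$$\big|v(X,x)-v_0(x)-\mathbb E_{y\sim q}[w_X(y)\,y(x)]\big|\le2\zeta .$$
Draw $L=\lceil4\cdot10^4\,m(B-1)^2\rceil$ classifiers $y_1,\dots,y_L$ independently from $q$. Let $\bar v_0(x)$ be $v_0(x)$ rounded down to a multiple of $1/(200\sqrt m)$. Define
$$W(x)=\big(\bar v_0(x),y_1(x),\dots,y_L(x)\big),\qquad \hat v(X,x)=\bar v_0(x)+\frac1L\sum_{l=1}^Lw_X(y_l)\,y_l(x).$$
For every $X$ and $x$, averaging over the $y_l$ gives
$$\mathbb E\,|\beta(\hat v)-\beta(v)|\le\sqrt m\Big(\frac1{200\sqrt m}+\frac{B-1}{\sqrt L}+2\zeta\Big)\le0.01+o(1).$$
Thus predicting $1$ with probability $\beta(\hat v)$ changes the expected balanced accuracy by at most $0.01+o(1)$.

*Applying Lemma 15.* Condition on $y_1,\dots,y_L$, which are independent of $(i,X)$. Then $W$ is a fixed function. The average of $\beta(\hat v(X,x))$ over $X$ given $i$ has the form $\psi_i(W(x))$. The logarithm of the number of values of $W$ is at most
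$$L\ln2+\ln(200\sqrt m+1)\le4\cdot10^{-6}d+O(\sqrt d)\le10^{-4}d .$$
By Lemma 15, the expected balanced accuracy of the ensemble, averaged over $i$, is at most $0.5+0.025+0.01+o(1)\le0.55$. So the ensemble fails on some pair $(P_0,P^{(i)})$. ∎

### B.2 Proof of Proposition 11

Let $H$ be the class of stumps, and put $\alpha=0.04$ and $\ell=4d\ln100$.

Suppose first that $m<4\ell$, so that $\min\{1,\sqrt{d/m}\}$ is bounded below by a constant. Let every member run the exponential mechanism. As in Appendix A.3, each has expected balanced error at most $0.02$ on an easy pair. Whenever the majority errs, more than half of the members err. The ensemble therefore has expected balanced error at most $0.04$.

Otherwise, use the members of Algorithm 1 with the scale from Lemma 14. Member $j$ outputs the linear classifier
$$x\mapsto\mathbb 1\Big[\sum_iZ_{j,i}(2x_i-1)>0\Big].$$
If $d$ is even, the member adds one more independent uniform sign to the sum, as an intercept. This is post-processing, so each member remains $(\epsilon_0,0)$-DP.

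Fix the data, the seed and $x$. The terms other than the one indexed by $h^*$ are $2k\le d$ independent uniform signs. They sum to zero with probability $\binom{2k}k4^{-k}\ge1/\sqrt{2d}$. So each member agrees with $h^*(x)$ with probability at least $\frac12+u/(2\sqrt{2d})$.

By Hoeffding's inequality, the majority disagrees with $h^*(x)$ with probability at most $e^{-mu^2/(4d)}$. This is at most $0.01$ when $mu^2\ge\ell$. By Lemma 14, the expected balanced accuracy is at least $0.99-0.02-0.01-0.01=0.95$. ∎
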